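# Non-Adaptive Queries Beyond Intervals: Vertex Covers and the Limits of Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In set selection with uncertain weights, a single batch of queries must guarantee a solution that is optimal whatever the unqueried weights are. For interval uncertainty, Dürr, Merino, Soto and Verschae showed that the minimal such query is unique, that two thresholds per element determine it, and that these thresholds are easy to compute for matchings in trees. We study how far these results extend to other uncertainty sets.

For every set system and all bounded uncertainty sets, the admissible queries are the vertex covers of a graph with loops. Its non-loop edges join only elements whose uncertainty sets have exactly two points and equal width. This structure was known for matroids, where the components are cliques. We show that every graph occurs, up to additional one-vertex components, already for matchings in trees of depth three.

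For matchings in trees the thresholds remain easy, but the query problem need not. Suppose that each uncertainty set is a singleton or a scaled and shifted copy of one fixed finite union of closed rational intervals. The problem is polynomial if this set has at most one isolated point, coNP-complete if it is finite with at least three points, and $\Theta_2^p$-complete if it has exactly two points.

The vertex cover structure disappears once a solution can pay the same uncertain cost twice. For edit distance with at most two possible values per entry of the cost table, the query problem is $\Sigma_2^p$-complete.

## 1. Introduction

A *set selection* problem asks for a member of minimum weight in a nonempty family $\mathcal F\subseteq 2^E$. Spanning trees, paths and matchings are the usual examples. We consider the version in which the weight of $e\in E$ is only known to lie in a nonempty bounded set $A_e\subseteq\mathbb R$, its *uncertainty set*.

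Write $\ell_e=\inf A_e$ and $h_e=\sup A_e$. The *width* of $A_e$ is $h_e-\ell_e$, and $e$ is *trivial* if the width is zero. A *realization* is a vector $w\in\prod_e A_e$.

### 1.1. Minimum cost queries

The weight of $e$ can be revealed at a cost $c_e\ge0$, but all elements to be revealed must be chosen at once. A set $Q\subseteq E$ is an *admissible query* if, for every outcome on $Q$, some feasible set is optimal for all realizations consistent with that outcome. The *query problem* asks for an admissible query of minimum cost. Its decision version asks whether the minimum is at most a given number.

This is the non-adaptive form of Kahan's explorable uncertainty [Kah91]. Two structure theorems are known for it.

Merino and Soto [MS19] treat *matroids with arbitrary uncertainty sets*. They show that the admissible queries consist of some mandatory elements together with a vertex cover of a disjoint union of cliques. This gives a polynomial algorithm.

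Dürr, Merino, Soto and Verschae [DMSV24] treat *arbitrary set systems with intervals*. They show that there is a unique inclusion-minimal admissible query. We are not aware of earlier results on the common generalization of these two settings.

### 1.2. Thresholds and uncertainty sets with gaps

Once the other weights are fixed, an element $e$ has a critical weight $T_e$ at which it leaves the optimal solutions. The *thresholds of inclusion and exclusion* of [DMSV24] are the infimum and supremum of $T_e$ over all realizations. For intervals, they determine a minimum cost admissible query in linear time. This gives, among other things, a polynomial algorithm for maximum weight matching in trees.

Thresholds do not see gaps in the uncertainty sets. Let $\mathcal F=\{\{e\},\{f\}\}$ and $A_e=[1,2]$. If $A_f=[0,3]$, both elements must be queried. If $A_f=\{0,3\}$, the thresholds are the same, but querying $f$ suffices. Uniqueness can also fail: if $A_e=A_f=\{0,1\}$, either element alone is a minimal admissible query. We determine how complicated these two effects can become.

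### 1.3. Our contribution

Our first results apply to every set system.

- For arbitrary bounded uncertainty sets, the admissible queries are the vertex covers of a *conflict graph*. Non-loop edges occur only between two-point sets of equal width. Thus the uniqueness theorem of [DMSV24] holds whenever there is no such pair (Theorem 3).
- Suppose that the problem without uncertainty is polynomial and that the sets are finite unions of closed rational intervals. Then the query problem is in $\Theta_2^p$, although its definition suggests $\Sigma_2^p$. Without two-point sets it is in coNP (Theorem 4).

Here $\Theta_2^p$ is the class of problems decidable in polynomial time with logarithmically many calls to an NP oracle.

Our main lower bounds show that these statements are tight already for matchings in trees, where the thresholds are computable in polynomial time.

- Up to one-vertex components, every graph is the conflict graph of a tree of depth three (Theorem 6). For nonnegative integer weights written in unary, the query problem on trees is equivalent to weighted vertex cover, also for approximation (Corollary 7).
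- With binary weights and unit costs, the problem is $\Theta_2^p$-complete for sets of at most two points. It is coNP-complete, even on paths, for singletons and copies of any fixed finite rational set with at least three points (Theorem 9). Hence, unless $\mathrm P=\mathrm{NP}$, the reduction from queries to thresholds does not extend to these sets.
- In the other direction, trees remain polynomial for singletons and copies of any fixed finite union of closed rational intervals with at most one isolated point (Theorem 11).

Finally we consider edit distance, a setting proposed in the open questions of [DMSV24]. An alignment may pay the same entry of the cost table several times, so this is not a set selection problem.

- With at most two possible values per entry, the query problem is $\Sigma_2^p$-complete, even if no alignment uses an uncertain entry more than twice (Theorem 16).

### 1.4. Further related work

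**Sufficient data.** Bennouna, Bennouna, Amin and Ozdaglar [BBAO25] characterize the linear measurements that determine the optimum of a linear program whose cost vector lies in an open convex set. The phenomena studied here come from non-convexity.

**Verification.** In verification problems the true weights are known when the queries are chosen. Diwan, Hellerstein, Megow and Schlöter [DHMS25] solve this problem for matroids when the uncertainty sets are finite unions of intervals. Vertex covers also appear in the verification of minima of overlapping sets [ELMS20], where the graph is encoded by the given sets. Our queries must work for every outcome.

## 2. Threshold preliminaries

Let $\mathrm{OPT}^{-e}(w)$ be the minimum weight of a feasible set avoiding $e$. Let $\mathrm{OPT}^{+e}(w)$ be the minimum of $w(S-e)$ over feasible sets $S\ni e$. An empty minimum is $+\infty$. Put
$$T_e(w)=\mathrm{OPT}^{-e}(w)-\mathrm{OPT}^{+e}(w).$$
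This value does not depend on $w_e$. All optimal sets contain $e$ if $w_e<T_e(w)$, and none does if $w_e>T_e(w)$. The function $T_e$ is either continuous or identically $\pm\infty$.

The next lemma restates an observation of [DMSV24].

**Lemma 1.** *If $a_f\le p_f\le b_f$ for all $f\in E$, then $T_e(p)$ lies between the minimum and the maximum of $T_e$ on $\prod_f\{a_f,b_f\}$.*

*Proof.* Assume that $T_e$ is finite, and vary only one coordinate $f\ne e$. Each of $\mathrm{OPT}^{-e}$ and $\mathrm{OPT}^{+e}$ has slope $1$ up to some point, possibly $\pm\infty$, and slope $0$ afterwards. Their difference is therefore monotone. So we can move the coordinates of $p$ to endpoints, one at a time, without decreasing $T_e$. We can also do so without increasing it. ∎

By Lemma 1 and continuity, replacing every $A_f$ by $[\ell_f,h_f]$ does not change the thresholds of inclusion and exclusion.

For $U\subseteq E$, a *$U$-fiber* is the set of all realizations with prescribed values outside $U$. We call $U$ *safe* if every $U$-fiber has a *common optimum*, that is, a feasible set that is optimal for all its members. Thus $Q$ is admissible if and only if $E\setminus Q$ is safe. Subsets of safe sets are safe.

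A non-trivial element $e$ is *blue* on a fiber if $T_e\ge h_e$ throughout the fiber, and *red* if $T_e\le\ell_e$ throughout. These colors and the following criterion adapt those of [MS19, DMSV24].

**Lemma 2.** *A $U$-fiber has a common optimum if and only if every non-trivial $e\in U$ is blue or red on it.*

*Proof.* Let $S$ be a common optimum and let $w$ be in the fiber. Replacing $w_e$ by any $t\in A_e$ keeps us in the fiber. If $e\in S$, this gives $t\le T_e(w)$ for all $t\in A_e$, so $e$ is blue. If $e\notin S$, it gives $t\ge T_e(w)$, so $e$ is red.

Conversely, let $D$ be the set of vectors $p$ with $\ell_e<p_e<h_e$ for all non-trivial $e\in U$, and with all other coordinates as in the fiber. Each coordinate $p_e$ with $e\in U$ lies between two points of $A_e$. By Lemma 1, we have $T_e(p)\ge h_e>p_e$ for blue $e\in U$, and $T_e(p)\le\ell_e<p_e$ for red $e\in U$.

Hence, for every $p\in D$, all $p$-optimal sets contain the blue elements of $U$ and avoid the red ones. The difference in weight between two sets with this property does not depend on $p\in D$. So a set that is optimal at one point of $D$ is optimal on all of $D$. It is then optimal on the closure of $D$, which contains the fiber. ∎

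## 3. From queries to vertex covers

### 3.1. The conflict graph

The *conflict graph* $\Gamma$ has vertex set $E$. It has a loop at $e$ if $\{e\}$ is not safe. It has an edge $ef$ if $\{e\}$ and $\{f\}$ are safe but $\{e,f\}$ is not. A vertex cover must contain every vertex that has a loop. For matroids, this is the graph of witness sets from [MS19], with mandatory elements written as loops.

Trivial elements are isolated in $\Gamma$. For non-trivial $e$, Lemma 2 shows that
$$e\text{ has a loop}\iff \ell_e<T_e(w)<h_e\text{ for some realization }w. \tag{1}$$
If $e$ is non-trivial and has no loop, we define its *state* at a realization $w$. It is $\sigma_e(w)=1$ if $T_e(w)\ge h_e$, and $\sigma_e(w)=0$ if $T_e(w)\le\ell_e$.

By Lemma 2, two non-trivial elements without loops are adjacent exactly when changing the weight of one can change the state of the other.

**Theorem 3.** *For every nonempty set system and all nonempty bounded uncertainty sets, the following hold.*

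1. *A query is admissible if and only if it is a vertex cover of $\Gamma$.*
2. *If $ef$ is a non-loop edge of $\Gamma$, then $|A_e|=|A_f|=2$ and $h_e-\ell_e=h_f-\ell_f$.*

*Proof.* A safe set contains no loop and no edge. Conversely, suppose that $U$ contains neither, and let $e\in U$ be non-trivial. Its state does not change when the weight of a single element of $U$ changes. Any two members of a $U$-fiber are connected by a sequence of such changes. Hence $\sigma_e$ is constant on every $U$-fiber, and $U$ is safe by Lemma 2. This proves the first statement.

Now let $ef$ be a non-loop edge. On some $\{e,f\}$-fiber one of the two states, say $\sigma_e$, is not constant. Parametrize this fiber by $(s,t)\in A_e\times A_f$, and let $\varphi(s,t)$ be the optimal value. The state $\sigma_e$ depends only on $t$, and $\sigma_f$ depends only on $s$.

Since $\varphi=\min\{\mathrm{OPT}^{-e},\,s+\mathrm{OPT}^{+e}\}$, we have
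$$\varphi(s',t)-\varphi(s,t)=\sigma_e(t)\,(s'-s),$$
and similarly in the second coordinate. Evaluating $\varphi(s',t')-\varphi(s,t')-\varphi(s',t)+\varphi(s,t)$ in both ways gives
$$\bigl(\sigma_e(t')-\sigma_e(t)\bigr)(s'-s)=\bigl(\sigma_f(s')-\sigma_f(s)\bigr)(t'-t). \tag{2}$$

Choose $t,t'$ with $\sigma_e(t)\ne\sigma_e(t')$. By (2), any two distinct $s,s'\in A_e$ satisfy $\sigma_f(s)\ne\sigma_f(s')$. There are only two states, so $|A_e|=2$. In particular $\sigma_f$ is not constant, and the symmetric argument gives $|A_f|=2$. Taking absolute values in (2) shows that the widths are equal. ∎

### 3.2. Upper bounds

In algorithmic statements, each $A_e$ is given as a finite union of closed intervals with rational endpoints. Single points count as intervals. The *components* of such a set are its maximal intervals.

**Theorem 4.** *Consider a class of set selection problems that can be solved in polynomial time for all rational weights. Its query problem is in $\Theta_2^p$. On instances without two-point uncertainty sets, it is in coNP.*

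*Proof.* We can evaluate $T_e(w)$ in polynomial time by giving $e$ a very large and a very small weight. Call a product of components, one from each $A_f$, a *cell*. Its corners have polynomial size.

A non-trivial element $e$ has a loop if and only if some cell has corners $w,w'$ with $T_e(w)<h_e$ and $T_e(w')>\ell_e$. Necessity follows from (1) and Lemma 1. For sufficiency, $T_e$ maps the cell onto an interval, which must then meet $(\ell_e,h_e)$. So the existence of a loop is an NP statement.

If there are no two-point sets, Theorem 3 shows that the optimum is the total cost of the vertices with loops. Certificates for loops then certify that the optimum exceeds a given bound. This proves the coNP claim.

If a non-trivial $e$ has no loop, its state is constant on each cell, by continuity. Hence, for two-point elements $e,f$ without loops, changing $w_f$ can change $\sigma_e$ exactly when there are corners $w,w'$ that differ only at $f$ and satisfy $T_e(w)\le\ell_e$ and $T_e(w')\ge h_e$. The existence of such corners is again an NP statement.

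Thus the truth values of $O(|E|^2)$ NP statements determine $\Gamma$. Binary search finds the number $r$ of true statements with $O(\log|E|)$ oracle calls. One more call guesses $r$ statements with certificates, which must be precisely the true ones. The same call builds $\Gamma$ and guesses a vertex cover within the budget. ∎

## 4. Maximum weight matching in trees

We negate the weights to view maximum weight matching as a set selection problem, but state everything in terms of the original weights. Let $\nu(G)$ be the maximum weight of a matching in $G$. The critical weight of $e=uv$ is
$$\theta_e=\nu(G-e)-\nu(G-u-v).$$
A non-trivial edge $e$ has a loop exactly when $\theta_e$ takes a value in $(\ell_e,h_e)$. If it has no loop, its state is $1$ when $\theta_e\le\ell_e$ and $0$ otherwise.

In a rooted tree, let $G_v$ be the subtree below $v$. The *gain* of $v$ is $g(v)=\nu(G_v)-\nu(G_v-v)$. We use the standard dynamic program in the following form.

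**Lemma 5.** *The gains satisfy*
$$g(v)=\max\Bigl\{0,\ \max_{c\text{ child of }v}\bigl(w_{vc}-g(c)\bigr)\Bigr\}.$$
*If the two components of $G-uv$ are rooted at $u$ and $v$, then $\theta_{uv}=g(u)+g(v)$.*

*Proof.* Leaving $v$ unmatched gives the value $\nu(G_v-v)=\sum_c\nu(G_c)$. Matching $v$ to $c$ changes this value by $w_{vc}-g(c)$. The second statement holds because $\nu$ is additive over components. ∎

The smallest and largest possible gains, $m_v$ and $M_v$, therefore satisfy
$$m_v=\max\{0,\max_c(\ell_{vc}-M_c)\},\qquad M_v=\max\{0,\max_c(h_{vc}-m_c)\}.$$
So the thresholds are computable in polynomial time in all instances below.

A trivial edge of weight zero affects no gain. We can therefore join trees by such edges. The resulting conflict graph is the disjoint union of the original ones, together with isolated vertices.

### 4.1. Every graph is a conflict graph

**Theorem 6.** *Let $H$ be a simple graph with $n$ vertices and $m$ edges. One can construct in polynomial time a tree of depth at most three whose uncertainty sets are subsets of $\{0,\dots,3m+2\}$ of size at most two, and whose conflict graph is the disjoint union of $H$, $2m$ vertices with loops, and $n$ isolated vertices.*

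*Proof.* Number the edges of $H$ from $1$ to $m$ and put $K=3m+2$. The tree has a root $c$. For each vertex $i$ of $H$ it contains:

- an edge $x_i=cp_i$ with uncertainty set $\{K-2,K-1\}$;
- a trivial edge $p_iq_i$ of weight $K$;
- for each edge $k$ of $H$ incident with $i$, a pendant edge $y_{ik}$ at $q_i$ with uncertainty set $\{0,3k\}$.

Given a realization, let $z_i=\max_k w(y_{ik})$, with $z_i=0$ if $i$ is isolated. Then $g(q_i)=z_i$ and $g(p_i)=K-z_i$. Put
$$o_i=w(x_i)-g(p_i)\in\{z_i-2,\ z_i-1\}.$$
Lemma 5 gives
$$\theta_{x_i}=K-z_i+\max\{0,\max_{j\ne i}o_j\}.$$
This is an integer, so $x_i$ has no loop. Its state is $1$ exactly when $z_i>0$ and $o_j\le z_i-2$ for all $j\ne i$.

All the $z_j$ are multiples of three. Thus $o_j\le z_i-2$ holds if $z_j<z_i$ and fails if $z_j>z_i$. If $z_j=z_i$, it holds exactly when $w(x_j)=K-2$. Consequently, the weight of $x_j$ can affect the state of $x_i$ only if $z_i=z_j>0$. In that case $ij$ is the edge of $H$ with number $z_i/3$.

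Conversely, let $ij$ be edge number $k$. Give $y_{ik}$ and $y_{jk}$ weight $3k$, and all other $y$-edges weight zero. The state of $x_i$ is now $1$ exactly when $w(x_j)=K-2$. So the $x$-edges induce a copy of $H$ in the conflict graph.

It remains to show that each $y_{ik}$ has a loop. Give all other $y$-edges weight zero and all $x$-edges weight $K-1$. Delete $y_{ik}$ and root the remaining tree at $q_i$. Then $g(c)=0$, $g(p_i)=K-1$ and $g(q_i)=1$. Hence $\theta_{y_{ik}}=1\in(0,3k)$. ∎

With unit costs, the optimum of this instance is $2m+\tau(H)$, where $\tau$ denotes the vertex cover number.

**Corollary 7.** *For matchings in trees whose uncertainty sets consist of nonnegative integers written in unary, the query problem and weighted vertex cover reduce to each other in polynomial time, preserving approximation ratios. In particular, the query problem has a polynomial-time $2$-approximation. Under the Unique Games Conjecture, it is NP-hard to approximate within $2-\varepsilon$ for every $\varepsilon>0$.*

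*Proof.* To reduce from vertex cover, use Theorem 6. Give $x_i$ the cost of vertex $i$, and give all other edges cost zero.

For the converse we compute $\Gamma$. If all weights are at most $W$, every gain lies in $\{0,\dots,W\}$. Fix an edge $f$, and consider pairs of realizations that agree outside $f$. At each vertex, at most $(W+1)^2$ pairs of gains can occur. We compute them by Lemma 5, incorporating one child at a time.

Doing this on both sides of an edge $e$ yields all possible pairs of critical weights of $e$. These show whether $e$ has a loop and, if not, whether $f$ can change its state. Now apply Theorem 3. The approximation statements follow from the corresponding results for vertex cover [BE81, KR08]. ∎

### 4.2. Hardness for finite sets

A *shape* is a nonempty finite union of closed rational intervals. A *copy* of a shape $P$ is a set $\lambda P+\mu$ with rational $\lambda>0$ and $\mu$. Singleton uncertainty sets are always allowed.

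**Lemma 8.** *Fix a finite shape $P$ with $|P|\ge2$. Given a Subset Sum instance with positive integers $s_1,\dots,s_n$ and positive target $t$, one can construct in polynomial time a path with $2n+2$ non-trivial edges, each carrying a copy of $P$, with the following property. All these edges except one designated edge $e$ have loops, and $e$ has a loop if and only if the instance is solvable.*

*Proof.* Normalize $P$ so that its two smallest points are $0$ and $1$. Let $D=\max P$, and let $d$ be a positive integer with $dP\subseteq\mathbb Z$.

*The numbers.* Choose an integer $R>d(t+2D+D\sum_i s_i)$, and consider the equation
$$\sum_{i=1}^n\bigl(q_i(R^i+s_i)+q_i'R^i\bigr)=t+\sum_{i=1}^nR^i,\qquad q_i,q_i'\in P. \tag{3}$$
It is equivalent to $\sum_{i=0}^n\delta_iR^i=0$, where
$$\delta_0=d\Bigl(\sum_i q_is_i-t\Bigr),\qquad \delta_i=d(q_i+q_i'-1)\quad(i\ge1).$$
The $\delta_i$ are integers of absolute value less than $R$, so they must all vanish. This forces $\{q_i,q_i'\}=\{0,1\}$ and $\sum_i q_is_i=t$. Thus (3) is solvable exactly when the Subset Sum instance is.

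Multiply (3) by $4d$. Denote its coefficients by $a_1,\dots,a_{2n}$, with $a_1=4dR$, and its right-hand side by $b$. Then $b$ and all members of $a_iP$, for $i\ge1$, are multiples of four. Add one more number, $a_0=b-2$.

Consider a sum $\sum_{i=0}^{2n}\beta_i$ with $\beta_i\in a_iP$.

- If $\beta_0>a_0$, the sum is at least $(b-2)(1+1/d)\ge b+1$, since $b\ge 8d$.
- If $\beta_0=a_0$, the sum is congruent to $2$ modulo $4$, so it lies outside $(b-1,b+1)$.
- If $\beta_0=0$, the sum is an integer, so it lies in $(b-1,b+1)$ only if it equals $b$.

Hence some such sum lies in $(b-1,b+1)$ if and only if the instance is solvable.

*The path.* Put $K=b+1+D\sum_{i=0}^{2n}a_i$, and take the path
$$u_0,\ v_0,\ u_1,\ v_1,\ \dots,\ u_{2n},\ v_{2n},\ u_{2n+1},\ r.$$
Each edge $u_iv_i$ is trivial with weight $K$. The edge $y_i=v_iu_{i+1}$ has uncertainty set $K+a_iP$, and we write its weight as $K+\beta_i$. The last edge $e=u_{2n+1}r$ carries the copy of $P$ with minimum $b-1$ and maximum $b+1$.

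Computing gains from the left gives $g(u_i)=\sum_{j<i}\beta_j$ and $g(v_i)=K-\sum_{j<i}\beta_j$. Therefore $\theta_e=\sum_j\beta_j$, which proves the claim about $e$.

Computing from the right, the gain of $u_{i+1}$ is $\max\{0,w_e-\sum_{j>i}\beta_j\}$. Consequently,
$$\theta_{y_i}=K+w_e-\sum_{j\ne i}\beta_j\qquad\text{whenever }\sum_{j\ne i}\beta_j\le w_e.$$
For $i\ge1$, choose $w_e=b-1$, $\beta_0=b-2$, and all other $\beta_j=0$. Then $\theta_{y_i}=K+1\in(K,K+Da_i)$.

For $i=0$, choose $w_e=b+1$, $\beta_1=a_1$, and all other $\beta_j=0$. Since $4\le a_1\le b$, we get $\theta_{y_0}=K+b+1-a_1\in(K,K+Da_0)$. So every $y_i$ has a loop. ∎

**Theorem 9.** *Fix a finite shape $P$. For matchings in trees whose uncertainty sets are singletons or copies of $P$, the query problem is:*

1. *coNP-complete if $|P|\ge3$, even on paths with unit costs;*
2. *$\Theta_2^p$-complete if $|P|=2$, even with unit costs.*

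*Proof.* Both upper bounds follow from Theorem 4.

In the path of Lemma 8, at most one non-trivial element lacks a loop, so the conflict graph has no non-loop edges. A smallest admissible query has size $2n+2$ if the Subset Sum instance is solvable, and size $2n+1$ otherwise. This proves the first statement.

For the second, we reduce from the following problem, which is $\Theta_2^p$-complete [SV00]: given graphs $H_1,H_2$, decide whether $\tau(H_1)\le\tau(H_2)$.

Let $H_2$ have $n_2$ vertices. For each $j=0,\dots,n_2-1$, use the NP-completeness of Subset Sum to construct an instance that is solvable exactly when $\tau(H_2)\le j$. Precisely $n_2-\tau(H_2)$ of these instances are solvable.

Join their paths from Lemma 8 and the tree of Theorem 6 for $H_1$ by trivial edges of weight zero. Let $L$ be the total number of $y$-edges. By Theorem 3, a smallest admissible query has size
$$L+\tau(H_1)+n_2-\tau(H_2).$$
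This is at most $L+n_2$ if and only if $\tau(H_1)\le\tau(H_2)$. ∎

### 4.3. An algorithm for thick sets

Gaps alone do not make trees hard. For $0<\alpha\le1$, call an uncertainty set *$\alpha$-thick* if at most one of its components is shorter than $\alpha$ times its width. Singletons and intervals are $1$-thick, and two-point sets are never thick. If a shape has at most one isolated point, all its copies are $\alpha$-thick for one constant $\alpha>0$.

Let $R_v$ be the set of possible gains of $v$ in a rooted tree. Different branches have independent weights, so Lemma 5 gives
$$R_v=\{m_v\}\ \cup\bigcup_{c\text{ child of }v}\bigl((A_{vc}-R_c)\cap[m_v,\infty)\bigr), \tag{4}$$
where $A-R=\{a-r: a\in A,\ r\in R\}$. Indeed, any value of at least $m_v$ offered by one branch is attained when all other branches offer their minimum. In particular, $R_v$ is a finite union of closed intervals.

**Lemma 10.** *Suppose that the tree has $n$ vertices and that its uncertainty sets are $\alpha$-thick, with $N$ components in total. Then each $R_v$ has at most $n^2(N+1)/\alpha$ components.*

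*Proof.* Unroll (4). A number $x_0$ belongs to $R_v$ exactly when it has a *derivation*. This consists of a downward path $v=v_0,\dots,v_k$ and weights $b_i\in A_{v_iv_{i+1}}$ such that
$$x_k=m_{v_k},\qquad x_i=b_i-x_{i+1}\ge m_{v_i}\quad(0\le i<k).$$

Let $C$ be a component of $R_v$. Among all derivations of points of $C$, choose one with minimum $k$. Let $B$ be the product of the components containing its weights $b_i$. We claim that every vector in $B$ gives a derivation of a point of $C$.

The vectors that do so form a nonempty closed subset of $B$. At any such vector all $k$ inequalities are strict, since an equality would let us truncate the derivation. Thus a small convex neighborhood in $B$ also consists of derivations. Its image is a connected subset of $R_v$ that meets $C$, so it lies in $C$. Our subset is therefore also open in $B$. As $B$ is connected, the claim follows.

Let $\mu$ be the greatest side length of $B$, with $\mu=0$ if $k=0$. By the claim, the image of $B$ is a subinterval of $C$ of length at least $\mu$. Label $C$ with the pair $(v_k,\mu)$. There are at most $n(N+1)$ labels.

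Fix a label $(z,\mu)$. It determines the path from $v$ to $z$. An edge of this path with width greater than $\mu/\alpha$ must use a component shorter than $\alpha$ times its width. By thickness this component is unique, and its length is at most $\mu$. Every other edge of the path has width at most $\mu/\alpha$.

Since $x_0$ is an alternating sum of the $b_i$ and $m_z$, the images of all boxes with this label lie in one interval of length at most $n\mu/\alpha$. These images are disjoint and have length at least $\mu$. So there are at most $n/\alpha$ of them if $\mu>0$, and at most one if $\mu=0$. ∎

**Theorem 11.** *For matchings in trees with $\alpha$-thick uncertainty sets, a minimum cost admissible query can be computed in time polynomial in the input size and $1/\alpha$.*

*Proof.* For each edge $e=uv$, root the two components of $G-e$ at $u$ and $v$, and compute $R_u$ and $R_v$ by (4). Query $e$ if and only if $R_u+R_v$ meets $(\ell_e,h_e)$.

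This selects exactly the elements with loops. There are no two-point sets, so the query is admissible and optimal by Theorem 3. Lemma 10 bounds the number of intervals in the computation. Their endpoints are signed sums of at most $n$ input numbers, so they have polynomial size. ∎

**Observation 12.** *Unless $\mathrm P=\mathrm{NP}$, the dependence on $1/\alpha$ cannot be replaced by a polynomial dependence on $\log(1/\alpha)$, even on paths with at most two components per uncertainty set.*

*Proof.* Apply Lemma 8 with $P=\{0,1\}$. Put $\varepsilon=1/(2n+1)$. Replace each set $K+\{0,a_i\}$ by $K+([0,\varepsilon]\cup[a_i-\varepsilon,a_i])$, and replace $A_e$ by $[b-1,b+1]$.

All old realizations remain and no infimum or supremum changes, so all loops remain. In an unsolvable instance, every old value of $\theta_e$ has distance at least two from $b$. Every new value is within distance one of an old value, so $e$ still has no loop. The new sets are $\alpha$-thick for $\alpha=\varepsilon/\max_i a_i$, and $\log(1/\alpha)$ is polynomial in the input size. ∎

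Theorems 4, 9 and 11 combine into the following classification.

**Corollary 13.** *Fix a finite list of shapes, each of which is finite or has at most one isolated point. For matchings in trees with singletons and copies of these shapes, the query problem is:*

- *polynomial, if every shape has at most one isolated point;*
- *$\Theta_2^p$-complete, if some shape has exactly two points;*
- *coNP-complete, in all other cases.*

## 5. Edit distance

An *alignment* of strings $X$ and $Y$ is a set of disjoint, non-crossing pairs of positions, one position from each string. Each pair pays the substitution cost of its two letters. Each unpaired position pays the deletion or insertion cost of its letter. The uncertain elements are now the entries of the cost table, and admissible queries are defined as before.

For a CNF formula $\Psi$ and a set $Q$ of variables, let $\Psi[Q]$ consist of the clauses that use only variables in $Q$. We assume that no clause mentions a variable twice. The next lemma encodes the classical problem of searching for a falsified clause [LNNW95].

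**Lemma 14.** *Given an unsatisfiable CNF formula $\Psi$, one can construct in polynomial time an edit distance instance with one two-point entry per variable and all other entries trivial, such that a set $Q$ of variables is admissible if and only if $\Psi[Q]$ is unsatisfiable. No alignment uses a two-point entry more than twice.*

*Proof.* Let $\Psi$ have clauses $C_1,\dots,C_m$ and variables $x_1,\dots,x_n$. Put $r_{ji}=0$ if $C_j$ contains $x_i$, put $r_{ji}=2$ if it contains $\neg x_i$, and put $r_{ji}=1$ otherwise. Let $\kappa_j\le3n$ be $\sum_i r_{ji}$ plus the number of negative literals of $C_j$.

For $x\in\{0,1\}^n$, let $\mathrm{sat}_j(x)$ count the true literals of $C_j$, and let $|x|=\sum_i x_i$. Then
$$\sum_i r_{ji}(1+x_i)-\kappa_j=|x|-\mathrm{sat}_j(x). \tag{5}$$

Using distinct letters $a_i,b_i,L_j,R_j,L,R$, define
$$X_j=L_j\,a_1^{r_{j1}}\cdots a_n^{r_{jn}}\,R_j,\qquad X=X_1\cdots X_m,\qquad Y=L\,b_1b_1\cdots b_nb_n\,R.$$
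Put $\Delta=5n$ and $M=(m+1)\Delta$, and assign the scores
$$s(a_i,b_i)=1+x_i,\qquad s(L_j,L)=M+j\Delta-\kappa_j,\qquad s(R_j,R)=M-j\Delta.$$
All other pairs of distinct letters have score zero. Insertions and deletions cost $2M$, and substituting $b$ for a different letter $a$ costs $4M-s(a,b)$.

An alignment has minimum cost exactly when it has maximum total score. Realizations correspond to assignments $x$. Each $b_i$ occurs twice in $Y$, which gives the bound on multiplicities.

Pairs $(a_i,b_i)$ contribute at most $4n<\Delta$ in total. Consider the possible alignments.

- If $L$ or $R$ is not in a pair of positive score, the total is at most $M+m\Delta+4n<2M$.
- If $L$ is paired with $L_j$ and $R$ with $R_{j'}$, then $j\le j'$. For $j<j'$, the total is at most $2M-\Delta+4n<2M$.
- If $j=j'$, all pairs lie in block $X_j$. By (5), the total is at most $2M+|x|-\mathrm{sat}_j(x)$. Equality holds exactly when every letter $a_i$ of the block is paired with a letter $b_i$, and this is possible.

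Call an alignment attaining this last equality a *full alignment of block $j$*. Since $\Psi$ is unsatisfiable, the optimal score is $2M+|x|$. The optimal alignments are precisely the full alignments of blocks whose clauses are false under $x$.

After revealing $Q$, a common optimum therefore exists exactly when one clause is false under all completions. Such a clause is a falsified clause of $\Psi[Q]$. It exists for every outcome if and only if $\Psi[Q]$ is unsatisfiable. ∎

For example, take $\Psi=\bigwedge_{i=1}^n(x_i\wedge\neg x_i)$. Every nonempty set of variables is admissible, but the empty set is not. There is thus a minimal unsafe set of size $n$, and the first statement of Theorem 3 fails for $n\ge3$.

The following lemma is a version, for variables instead of clauses, of the known hardness of finding smallest unsatisfiable subformulas; see [Lib05]. We include a proof.

**Lemma 15.** *Given an unsatisfiable CNF formula $\Psi$ and an integer $k$, it is $\Sigma_2^p$-hard to decide whether $\Psi[Q]$ is unsatisfiable for some $Q$ with $|Q|\le k$.*

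*Proof.* Given a CNF formula $\phi(x_1,\dots,x_p,y_1,\dots,y_q)$, it is $\Sigma_2^p$-complete to decide whether some assignment to $x$ makes $\phi(x,\cdot)$ unsatisfiable [Sto76].

We use variables $t_i,f_i,u_i$ for $i\le p$ and $y_j,v_j$ for $j\le q$, with the auxiliary clauses
$$t_i,\qquad f_i,\qquad \neg t_i\vee u_i,\qquad \neg f_i\vee u_i,\qquad y_j\vee v_j,\qquad \neg y_j\vee v_j.$$
For each clause $C$ of $\phi$, add a clause $C^*$. It is obtained by replacing each literal $x_i$ by $\neg f_i$, replacing each literal $\neg x_i$ by $\neg t_i$, and appending all literals $\neg u_i$ and $\neg v_j$.

Put $k=2p+2q$. To make $\Psi$ unsatisfiable, add the clauses
$$z_0,\qquad \neg z_0\vee z_1,\qquad\dots,\qquad \neg z_{k-1}\vee z_k,\qquad\neg z_k$$
on $k+1$ fresh variables. Every proper subset of these clauses is satisfiable, so they play no role when $|Q|\le k$.

Suppose that $|Q|\le k$ and $\Psi[Q]$ is unsatisfiable. The all-true assignment satisfies the auxiliary clauses, so $\Psi[Q]$ contains some $C^*$. Hence $Q$ contains all $u_i$ and $v_j$.

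If $y_j\notin Q$, we could satisfy all auxiliary and starred clauses of $\Psi[Q]$ by making only $v_j$ false. If $t_i,f_i\notin Q$, we could do so by making only $u_i$ false. Thus $Q$ consists of all $u_i,v_j,y_j$ and exactly one of $t_i,f_i$ for each $i$.

Sets of this form correspond to assignments $x$, where $x_i$ is true if and only if $t_i\in Q$. For such a set, the auxiliary clauses force all its variables except the $y_j$ to be true, and they leave the $y_j$ free. The clause $C^*$ belongs to $\Psi[Q]$ exactly when all $x$-literals of $C$ are false. It then reduces to the $y$-literals of $C$. So $\Psi[Q]$ is unsatisfiable if and only if $\phi(x,\cdot)$ is. ∎

**Theorem 16.** *The query problem for edit distance, with at most two possible values for each entry of the cost table, is $\Sigma_2^p$-complete. Hardness holds for unit query costs, even if no alignment uses a non-trivial entry more than twice.*

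*Proof.* Hardness follows from Lemmas 14 and 15. For membership, it suffices to show that admissibility of a given $Q$ is in coNP.

For a realization $w$, let $\bar w$ equal $w$ on $Q$ and $(\ell_e+h_e)/2$ on each other entry $e$. This vector is the average of the $(E\setminus Q)$-fiber containing $w$. Let $S(\bar w)$ be the optimal alignment returned for $\bar w$ by a fixed polynomial algorithm.

Suppose that the fiber has a common optimum $S^*$. The cost of $S(\bar w)$ minus the cost of $S^*$ is a linear function of the table. It is nonnegative on the fiber and nonpositive at its average, so it vanishes on the fiber. Hence $S(\bar w)$ is also a common optimum.

Thus $Q$ is admissible if and only if $S(\bar w)$ is optimal for $w$, for every realization $w$. For a given $w$, this can be checked in polynomial time. ∎

## 6. Open Questions

Corollary 13 does not cover shapes that contain both a nondegenerate interval and at least two isolated points, such as $\{0\}\cup[1,2]\cup\{3\}$. For each such shape the query problem on trees is in coNP, but we do not classify its complexity.

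The conflict graphs of matroids are unions of cliques, while matchings in trees produce all graphs. It would be interesting to find natural problems in between, whose conflict graphs are richer than those of matroids and still allow minimum vertex covers to be computed efficiently.

Finally, Theorem 16 uses two-point costs. It leaves aside the question of [DMSV24] about edit distance with interval costs.
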